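# The Complexity of Resilience for Binary Queries under Set Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resilience problem for unions of conjunctive queries under set semantics, where tuples have no multiplicities. For every such union over any finite signature of binary relations, we prove that resilience on loopless databases is in P or NP-complete. Over the signature $\{R\}$ of digraphs, loops may be allowed. Up to equivalence, three queries are then tractable. For all others, resilience is NP-hard to approximate within some constant factor, even on digraphs of bounded degree without loops or parallel edges. This strengthens the complexity dichotomy of Bodirsky and Semanišinová for directed multigraphs. For general binary signatures the restriction on loops is necessary: if P ≠ NP, there is a union of conjunctive queries over a binary signature whose resilience problem, with loops allowed, is neither in P nor NP-complete.

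## 1 Introduction

Fix a union of conjunctive queries $\mu$. The *resilience problem* for $\mu$ asks, given a database $\mathfrak A$ and a number $u$, whether $\mu$ can be made false by deleting at most $u$ tuples of $\mathfrak A$. It was introduced by Freire, Gatterbauer, Immerman and Meliou [8] as a basic case of deletion propagation. The problem lies in NP, and the goal is to determine its complexity for each $\mu$.

There are two versions. Under *set semantics*, the original one, every tuple costs one deletion. Under *bag semantics*, the input gives each tuple a multiplicity. Hardness under set semantics implies hardness under bag semantics, but the converse fails unless P = NP [12].

Under set semantics, dichotomies between P and NP-completeness are known for self-join-free conjunctive queries [8], and for conjunctive queries of arity at most two in which one symbol occurs twice and no other symbol is repeated [9]. Under bag semantics, they are known for self-join-free conjunctive queries [12] and, through valued constraint satisfaction problems (VCSPs), for unions of Berge-acyclic queries [4]. Regular path queries are studied in [1, 4]. Bodirsky and Semanišinová [3] classified all unions of conjunctive queries over one binary symbol, under bag semantics.

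We strengthen their complexity classification in two respects: we remove the multiplicities, and we allow any number of binary symbols. *Set semantics is assumed from now on.*

**Theorem 1.** *For every union of conjunctive queries over a finite binary signature, the resilience problem on loopless databases is in P or NP-complete. Over the signature $\{R\}$, the same holds on all databases.*

Over $\{R\}$, a loop satisfies every query and must be deleted in any case. Over larger signatures, loops behave like unary facts, and they can destroy the dichotomy.

**Theorem 2.** *If P ≠ NP, there is a union of conjunctive queries over a finite binary signature whose resilience problem, on databases that may contain loops, is neither in P nor NP-complete.*

Our proof of Theorem 1 uses the division into cycles and trees from [3]. For a single query with a cycle, NP-hardness already follows from the triad theorem of [8, 9]. We give a direct reduction, in the style of independent join paths [9, 12], that also covers unions and approximation. For trees we combine a finite-domain encoding in the spirit of [4, 13] with the theorem of Thapper and Živný [14].

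Theorem 2 rests on Ladner's theorem [11]. Simulating machines on grids to exclude a dichotomy goes back to Feder and Vardi [7]; see also [2]. Our queries can neither express inequality nor protect a tuple from deletion. The main work is to enforce a grid through deletion costs alone, while keeping the optimum computable on every malformed database.

Theorem 2 uses a union and many relation symbols. It says nothing about single binary conjunctive queries or about bag semantics. We also do not extend the algebraic part of the theorem in [3].

## 2 Preliminaries

We write $[k]$ for $\{1,\dots,k\}$.

### 2.1 Conjunctive queries and resilience

A signature is *binary* if all its symbols have arity two. A *database* is a finite set of facts. It is *loopless* if it has no fact of the form $R(a,a)$. A *conjunctive query* is an existentially quantified, non-empty conjunction of relational atoms without constants. We identify it with the database formed by its atoms, so it holds in $\mathfrak A$ exactly if it maps homomorphically to $\mathfrak A$. Every query is equivalent to a subquery that is a *core*, meaning that all its endomorphisms are automorphisms. The *Gaifman graph* joins distinct elements that occur in a common fact. Degrees and connectivity refer to this graph.

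A *contingency set* for a union $\mu$ is a set $Z\subseteq\mathfrak A$ with $\mathfrak A\setminus Z\not\models\mu$. Its minimum size is $\operatorname{res}_\mu(\mathfrak A)$, and $\operatorname{RES}(\mu)$ is the problem of deciding whether $\operatorname{res}_\mu(\mathfrak A)\le u$. A union is *reduced* if its queries are connected cores and none maps homomorphically to another. The following is a version of the reduction to connected queries in [4, 9].

**Lemma 3.** *Every union $\mu$ of loopless queries is equivalent to a conjunction $\mu_1\wedge\dots\wedge\mu_s$ of reduced unions of loopless queries such that:*

1. *$\operatorname{res}_\mu=\min_i\operatorname{res}_{\mu_i}$.*
2. *For each $i$ there is a polynomial-time map $\mathfrak A\mapsto\mathfrak A'$ with $\operatorname{res}_\mu(\mathfrak A')=\operatorname{res}_{\mu_i}(\mathfrak A)$ that preserves looplessness and boundedness of the degree.*

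*Proof.* Split the queries into connected components and apply distributivity. Reduce each resulting union, and discard unions until none implies another. Item 1 is immediate.

For $j\ne i$, some query of $\mu_j$, viewed as a database, does not satisfy $\mu_i$. Add $|\mathfrak A|$ disjoint copies of it to $\mathfrak A$, for each such $j$. By connectivity this leaves $\operatorname{res}_{\mu_i}$ unchanged, and it makes every other $\operatorname{res}_{\mu_j}$ at least $|\mathfrak A|$. ∎

### 2.2 Valued constraint satisfaction problems

Let $\Gamma$ be a finite set of rational-valued functions on a finite domain $D$. The problem $\operatorname{VCSP}(\Gamma)$ asks whether a given sum of functions from $\Gamma$, applied to variables, has minimum at most a given threshold. Summands may be repeated.

The *basic LP relaxation* (BLP) chooses a distribution on $D$ for each variable. For each summand, it chooses a joint distribution of the summand's variables with these marginals. It minimises the sum of the expected values. Its optimum is computable in polynomial time and is a lower bound on the true minimum.

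**Theorem 4** (Thapper and Živný [14]). *Either the BLP optimum equals the minimum for every instance of $\operatorname{VCSP}(\Gamma)$, or $\operatorname{VCSP}(\Gamma)$ is NP-hard.*

In [14] summands carry weights. The hardness reduction from Max-Cut needs only polynomially bounded weights, so repetitions suffice; see also [10].

### 2.3 Problems of intermediate complexity

Call a set $S$ of positive integers *easy* if $\{1^n:n\in S\}$ is in P. An instance of $\mathrm{SAT}_S$ consists of $1^n$ and a formula in conjunctive normal form with at most three literals per clause and variables among $x_1,\dots,x_n$. It is accepted if $n\in S$ and the formula is satisfiable.

**Lemma 5** (Ladner [11]). *If P ≠ NP, there is an easy $S$ such that $\mathrm{SAT}_S$ is neither in P nor NP-hard under polynomial-time Turing reductions.*

*Proof.* We recall the argument. Enumerate the clocked polynomial-time oracle machines $M_0,M_1,\dots$. Requirement $2i$ asks for an instance of $\mathrm{SAT}_S$ on which $M_i$ errs with the empty oracle. Requirement $2i+1$ asks for an instance of 3SAT on which $M_i$ errs with oracle $\mathrm{SAT}_S$.

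Put $g(1)=0$ and $S=\{n:g(n)\text{ is even}\}$. To define $g(n+1)$, run $n$ steps of the exhaustive search for an instance meeting requirement $g(n)$. This consults $S$ only up to $n$, since numbers are written in unary. Let $g(n+1)=g(n)+1$ if the search succeeds, and $g(n+1)=g(n)$ otherwise. Then $S$ is easy.

If $g$ stabilises at an even value, then $S$ is cofinite and $\mathrm{SAT}_S$ is in P. If it stabilises at an odd value, then $S$ is finite and 3SAT reduces to $\mathrm{SAT}_S$. Both cases give P = NP. Hence all requirements are met. ∎

## 3 Complexity Classification for Binary Resilience Problems

Following [3], let
$$\mu_\ell=\exists x\,R(x,x),\qquad \mu_e=\exists x,y\,R(x,y),\qquad \mu_c=\exists x,y\,\big(R(x,y)\wedge R(y,x)\big).$$
Call $\mu$ *strongly hard* if, for some $\varepsilon>0$ and some $d$, it is NP-hard both to decide $\operatorname{RES}(\mu)$ and to approximate $\operatorname{res}_\mu$ within $1+\varepsilon$ on loopless databases of degree at most $d$. The next two theorems refine Theorems 1 and 2.

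**Theorem 6.** *Let $\mu$ be a union of conjunctive queries over a finite binary signature $\tau$.*

1. *On loopless databases, $\operatorname{RES}(\mu)$ is in P or NP-complete.*
2. *Let $\tau=\{R\}$. If $\mu$ is equivalent to $\mu_\ell$, $\mu_e$ or $\mu_c$, then $\operatorname{RES}(\mu)$ is in P on all databases. Otherwise $\mu$ is strongly hard.*

**Theorem 7.** *For every easy set $S$ there is a union of conjunctive queries $\mu_S$ over a finite binary signature such that $\operatorname{RES}(\mu_S)$, with loops allowed, has the following properties.*

1. *$\mathrm{SAT}_S$ has a polynomial-time many-one reduction to $\operatorname{RES}(\mu_S)$.*
2. *$\operatorname{RES}(\mu_S)$ has a polynomial-time Turing reduction to $\mathrm{SAT}_S$.*

*The union $\mu_S$ can be computed from a polynomial-time machine for $S$.*

We outline the proofs. Lemma 3 lets us work with reduced unions. Section 4 shows that a cycle in any Gaifman graph gives strong hardness, and it settles oriented trees over $\{R\}$. Section 5 treats all unions whose Gaifman graphs are trees. Section 6 constructs and analyses $\mu_S$. We begin with the tractable digraph queries, which are those of [3].

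**Lemma 8.** *Resilience for $\mu_\ell$, $\mu_e$ and $\mu_c$ is in P, even with multiplicities.*

*Proof.* For $\mu_\ell$, delete all loops. For $\mu_e$, delete all edges. For $\mu_c$, delete all loops and the cheaper edge of each 2-cycle. ∎

In particular, Theorem 6(2) and Lemma 8 imply the complexity dichotomy of [3].

## 4 Hardness proofs

Let $G$ be a cubic graph with edge set $E$. For odd $L$, obtain $G_L$ by replacing every edge by a path of length $L$. The vertex cover numbers satisfy
$$\operatorname{vc}(G_L)=\operatorname{vc}(G)+\tfrac{L-1}{2}|E|,\qquad \operatorname{vc}(G)\ge |E|/3.$$
It is NP-hard to approximate $\operatorname{vc}(G)$ within some constant factor greater than one [5]. So $\mu$ is strongly hard if, for a fixed odd $L$, we can compute from $G$ in polynomial time a loopless database of bounded degree with resilience $\operatorname{vc}(G_L)$.

### 4.1 Hardness for queries with cycles

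**Lemma 9.** *Let $\mu$ be a reduced union of loopless queries over a binary signature. If the Gaifman graph of some query $F$ in $\mu$ has a cycle, then $\mu$ is strongly hard.*

*Proof.* Fix a cycle $C$ of that graph and three distinct edges $e_1,e_2,e_3$ of $C$. Let $k$ be the number of variables of $F$, let $L=6k+3$, and let $X=G_L$. Colour each subdividing path $1,2,3,1,2,3,\dots,1$. This is a proper colouring of $X$.

*Construction.* Let $Y$ be the incidence graph of $X$, whose nodes are the vertices and the edges of $X$. For a variable $v$, let $Y_v$ be the subgraph induced by all edges of $X$ and by those vertices whose colour $i$ satisfies $v\in e_i$. At least one colour is omitted, so each component of $Y_v$ contains at most six edges of $X$. By the choice of $L$, any union of at most $k$ such components is a forest.

For an edge $\epsilon$ of $X$, put $h_\epsilon(v)=(v,K)$, where $K$ is the component of $Y_v$ containing $\epsilon$. Let $\mathfrak A$ be the union of the copies $h_\epsilon(F)$. It is loopless and has bounded degree. Projection to the first coordinate is a homomorphism $\pi\colon\mathfrak A\to F$.

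*Lower bound.* Consider a fact on elements $(v,K)$ and $(w,K')$. The copies containing it are indexed by edges of $X$ in the subtree $K\cap K'$. Every vertex of $X$ in this subtree has a colour $i$ with $e_i=\{v,w\}$. Since the colouring is proper, there is at most one such vertex. Hence these edges have a common endpoint. A contingency set meets every copy, so it yields a vertex cover of $X$ that is no larger.

*Upper bound.* Fix one atom of $F$ on each $e_i$. All copies at a vertex $x$ of colour $i$ share the image of this atom. Delete that image for each $x$ in a minimum vertex cover.

Suppose that a query of $\mu$ still has a homomorphism $g$ to the remainder. Since $\mu$ is reduced, that query is $F$, and $\pi g$ is an automorphism. Replacing $g$ by $g(\pi g)^{-1}$, we may assume that $g(v)=(v,K_v)$ for all $v$. If $v,w$ are consecutive on $C$, then $K_v$ and $K_w$ intersect. Thus $U=\bigcup_{v\in C}K_v$ is a tree.

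We claim that the subtrees $K_v$ with $v\in C$ intersect pairwise. Suppose that $K_v$ and $K_w$ are disjoint. Whenever one of them contains a vertex of $X$, it contains all incident edges. So the path between them in $U$ passes through a vertex $x$ of $X$ that lies in neither. Each of the two arcs of $C$ between $v$ and $w$ must then have an inner variable $u$ with $x\in K_u$. These two variables both lie in $e_i$, where $i$ is the colour of $x$. This is impossible, because they are not consecutive on $C$.

By the Helly property of subtrees, the $K_v$ have a common node, and hence a common edge $\epsilon$ of $X$. So $g$ agrees with $h_\epsilon$ on $C$. One endpoint of $\epsilon$ is in the cover, and therefore $g$ uses a deleted fact. This contradiction proves $\operatorname{res}_\mu(\mathfrak A)=\operatorname{vc}(X)$. ∎

### 4.2 Hardness for oriented trees

The next proof combines the hardness of the two-edge chain [9] with the longest-path idea of [3].

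**Lemma 10.** *Let $\mu$ be a union of oriented trees over $\{R\}$ that is false in a single non-loop edge. Then $\mu$ is strongly hard.*

*Proof.* Let $P_k$ be the directed path with $k$ edges. Every oriented tree maps to some $P_k$, so there is a largest $k\ge1$ with $P_k\not\models\mu$.

Build a digraph $\mathfrak D$ from $G$ as follows. Each vertex $x$ gives an arc $x^-\to x^+$. Each edge $xy$, oriented arbitrarily, gives a path $x^+\to z_{xy}\to y^-$. Call two arcs *consecutive* if the head of one is the tail of the other. This relation on the arcs of $\mathfrak D$ is isomorphic to $G_3$. Obtain $\mathfrak A$ by attaching, for every arc, a private copy of $P_{k-1}$ that starts at its head.

Delete the arcs in a vertex cover of $G_3$. Give level $1$ to the heads of the remaining arcs of $\mathfrak D$, and level $0$ to its other vertices. Continuing along the private paths gives a homomorphism to $P_k$, so $\mu$ is false.

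Conversely, charge each fact of a contingency set to the arc of $\mathfrak D$ that it equals, or on whose private path it lies. Two consecutive arcs, followed by the private path of the second, form $P_{k+1}$. So one of them is charged. Hence $\operatorname{res}_\mu(\mathfrak A)=\operatorname{vc}(G_3)$. ∎

## 5 Tree-shaped queries and finite-domain VCSPs

In this section, $\mu$ is a union of loopless queries over a binary signature, and all their Gaifman graphs are trees. Several atoms may lie on one edge of a tree. Assume that the queries have disjoint variables, and root each tree.

A *link* is a set of atoms of the forms $R(s,t)$ and $R(t,s)$, for two fixed variables $s,t$. Let $T^{-1}$ arise from the link $T$ by exchanging $s$ and $t$. For distinct elements $u,v$ of a database, let $T(u,v)$ be the link describing the facts between them. For a variable $y$ with parent $x$, let $T_y$ be the link $T(x,y)$ in its query.

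Let $D$ consist of all sets of non-root variables that do not contain all children of any root. A link $T$ is *safe* for $(a,b)\in D^2$ if, for every non-root $y$:

- if $T_y\subseteq T$ and $b$ contains all children of $y$, then $y\in a$;
- if $T_y\subseteq T^{-1}$ and $a$ contains all children of $y$, then $y\in b$.

The empty link is always safe. Let $f_T(a,b)$ be the least number of atoms whose removal makes $T$ safe for $(a,b)$.

**Lemma 11.** *For every loopless database $\mathfrak A$ with linearly ordered domain $A$,*
$$\operatorname{res}_\mu(\mathfrak A)=\min_{h\colon A\to D}\ \sum_{u<v}f_{T(u,v)}\big(h(u),h(v)\big).$$

*Proof.* Every fact belongs to exactly one pair. So it suffices to show that a loopless database falsifies $\mu$ if and only if some $h$ makes all its links safe.

Suppose that $h$ does, and that $g$ is a homomorphism from a query to the database. Adjacent variables have distinct images. Induction from the leaves gives $y\in h(g(x))$ whenever $x$ is the parent of $y$. At the root this contradicts the definition of $D$.

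Conversely, suppose that $\mu$ is false. For $y$ with parent $x$, let $\nu_y$ consist of the atoms between $x$ and $y$ and those in the subtree of $y$. Let $h(u)$ be the set of all $y$ such that $\nu_y$ has a homomorphism sending $x$ to $u$. Homomorphisms of different branches can be combined. Hence $h(u)\in D$, and all links are safe. ∎

A sum $\sum_{i=1}^m f_{T_i}(x_i,y_i)$ is *proper* if $x_i$ and $y_i$ are distinct variables for each $i$. It may have many summands on one pair, which a database cannot express directly. We spread these summands pseudorandomly, a method used for removing weights in [6].

**Lemma 12.** *Deciding whether a proper sum has minimum at most $u$ reduces in polynomial time to $\operatorname{RES}(\mu)$ on loopless databases.*

*Proof.* We may assume that $u$ is an integer. Let $c$ bound all values of all $f_T$. Take the least prime $p>\max(m,2c|D|^2)$, and put $N=p^6$. The database $\mathfrak A$ has elements $(x,s)$, where $x$ is a variable and $s\in\mathbb F_p^6$. For $i\in[m]$, place the link $T_i$ between $(x_i,s)$ and $(y_i,t)$ whenever $\langle s,t\rangle=i$. No loop arises, and each pair receives at most one link.

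For $U,W\subseteq\mathbb F_p^6$, the number of $(s,t)\in U\times W$ with $\langle s,t\rangle=i$ equals
$$\frac1p\sum_\chi\chi(-i)\sum_{s\in U,\,t\in W}\chi(\langle s,t\rangle),$$
where $\chi$ ranges over the additive characters of $\mathbb F_p$. For non-trivial $\chi$, the matrix with entries $\chi(\langle s,t\rangle)$ is $\sqrt N$ times a unitary matrix. So this number differs from $|U||W|/p$ by at most $N^{3/2}$.

Given $h\colon A\to D$, independently assign to each variable $x$ the value $h(x,s)$ for a uniformly random $s$. By the estimate, the cost of $h$ in Lemma 11 is $N^2/p=p^{11}$ times the expected value of the proper sum, up to an error of at most
$$mc|D|^2N^{3/2}<p^{11}/2.$$
The least possible expectation is the minimum of the sum. Hence this minimum is at most $u$ if and only if $\operatorname{res}_\mu(\mathfrak A)\le(u+\frac12)p^{11}$. ∎

**Corollary 13.** *On loopless databases, $\operatorname{RES}(\mu)$ is in P or NP-complete.*

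*Proof.* Theorem 4 permits repeated variables within a summand, so we apply it to auxiliary languages. For $k\ge2$, let $\Gamma_k$ have domain $D^k$ and the functions $(a,b)\mapsto f_T(a_i,b_j)$, for all links $T$ and all distinct $i,j\in[k]$. Writing out the coordinates turns every instance of $\operatorname{VCSP}(\Gamma_k)$ into a proper sum. If some $\operatorname{VCSP}(\Gamma_k)$ is NP-hard, we are done by Lemma 12.

Otherwise the BLP is exact for every $\Gamma_k$. View a proper sum in the variables $x_1,\dots,x_k$ as an instance over $\Gamma_k$ in which $x_i$ uses only coordinate $i$. The minimum is unchanged. The diagonal map $D\to D^k$ sends each BLP solution of the proper sum to a BLP solution of the new instance with the same value. Hence the BLP is exact for all proper sums, and Lemma 11 gives a polynomial-time algorithm. ∎

## 6 Databases with loops

Fix an easy set $S$. Section 6.1 expresses $\mathrm{SAT}_S$ as a constraint problem on structures with unary functions. Sections 6.2–6.4 express that problem by resilience.

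### 6.1 Pointer structures

Let $\mathcal M$ be a deterministic one-tape machine that accepts $\{1^n:n\in S\}$ in polynomial time. Assume that its initial state is not accepting and is never re-entered. A configuration on $\ell$ tape cells is a word of length $\ell$ over an alphabet $\Sigma$. An accepting configuration is its own successor. A configuration whose head would leave these cells has no successor. A finite automaton that reads two words in parallel can recognise the successor relation.

The *types* are the letters of $\Sigma$ and two new letters $\vdash$ and $\#$. There are thirteen *fields*: $\mathrm{next}$, $\mathrm{anchor}$, $\mathrm{name}$, and $p_j,d_j$ for $j\in[5]$. Consider the following 21 equations, where $j\in[5]$:
$$
\begin{aligned}
d_j(p_j(v))&=\mathrm{next}(v), &&(1)\\
\mathrm{next}(p_j(v))=d_j(v),\qquad p_j(\mathrm{next}(v))&=d_j(v), &&(2)\\
\mathrm{name}(p_j(v))&=\mathrm{name}(v), &&(3)\\
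\mathrm{anchor}(\mathrm{next}(v))&=\mathrm{anchor}(v). &&(4)
\end{aligned}
$$
Each has the form $f(g(v))=h(v)$, and every field occurs as $g$ or $h$ in one of them.

A *pointer structure* is a finite set $H$ in which each element has at most one type, together with a map on $H$ for each field. These maps may take values outside $H$. Each equation must hold whenever $v$ and $g(v)$ lie in $H$.

A *row* is a cycle $v_0,\dots,v_\ell$ of $\mathrm{next}$ in $H$ whose elements all have types, and in which exactly $v_0$ has type $\vdash$. Its *head* is $v_0$. Its *word* is the sequence of types of $v_1,\dots,v_\ell$, and its *list* is the sequence of their names. An element lies on at most one row.

Walks in $H$ consist of three kinds of *steps*:

- The step $f$ moves from $v$ to $f(v)$, provided that $f(v)\in H$.
- The test $f?$ stays at $v$ and requires $f(v)=v$.
- The test $\sigma?$ stays at $v$ and requires that $v$ has type $\sigma$.

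For a word $C=C_1\cdots C_\ell$, put $C_0={\vdash}$ and read indices modulo $\ell+1$. An *entry* is a sequence of steps
$$\mathrm{name}?\ \ \mathrm{anchor}?\ \ (C_i?\ \mathrm{next})\cdots(C_{i+\ell}?\ \mathrm{next})\ \ \mathrm{anchor}?\ \ \mathrm{next}^r\ \ {\vdash}?,$$
where $C$ is an initial configuration on an input $1^n$, and $1\le i\le n\le\ell$ and $r\ge0$. The *$j$-pass* from $C$ to a word $C'$ of the same length is
$$(C_0?\ p_j\ C'_0?\ d_j)\cdots(C_\ell?\ p_j\ C'_\ell?\ d_j)\ \ {\vdash}?\ \ p_j.$$
For $b\in\{4,5\}$ and $k\in[3]$, a *$(b,k)$-route* consists of:

1. an entry;
2. a $b$-pass from a configuration to its successor;
3. any number of $4$-passes and $5$-passes from a configuration to its successor;
4. a $k$-pass from an accepting configuration to a word in $\#^*$.

The definition imposes no relation between the words in different passes, or between them and the entry. Hence the $(b,k)$-routes form a regular language of steps.

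**Lemma 14.** *Suppose that a route leads from $v$ to $w$ in a pointer structure $H$. Then $v$ and $w$ lie on rows with the same list. Moreover, $v$ is among the first $n$ entries of this list, for some $n\in S$ with $n<|H|$.*

*Proof.* By (4), the anchor does not change during the entry. So the two anchor tests take place at the same element $v$. Hence $v$ is at position $i\le n$ of a row whose word is an initial configuration on $1^n$. It equals its own name, and the entry ends at the head of this row.

Now let a $j$-pass from $C$ to $C'$ start at the head $s_0$ of a row. It visits elements $s_0,t_0,\dots,s_{\ell+1},t_{\ell+1}$ with $t_i=p_j(s_i)$ and $s_{i+1}=d_j(t_i)$. By (1), $s_{i+1}=\mathrm{next}(s_i)$. The type tests show that the row has word $C$ and that $s_{\ell+1}=s_0$. Thus $t_{\ell+1}=t_0$. By (2),
$$\mathrm{next}(t_i)=d_j(s_i)=p_j(s_{i+1})=t_{i+1}.$$
So the pass ends at the head of a row with word $C'$. By (3), the list is unchanged.

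The successive words therefore form an accepting run of $\mathcal M$ on $1^n$, and $n\in S$. ∎

Fix a nondeterministic finite automaton without empty transitions, with state set $Q$ and states $\iota_4,\iota_5,\omega_1,\omega_2,\omega_3$, such that the words leading from $\iota_b$ to $\omega_k$ are exactly the $(b,k)$-routes. The formula $\Psi(H)$ has variables $[v,q]$ for $v\in H$ and $q\in Q\cup\{\mathrm{val}\}$. Its *local clauses* are
$$[v,\mathrm{val}]\to[v,\iota_4],\qquad \neg[v,\mathrm{val}]\to[v,\iota_5],\qquad \neg[v,\omega_1]\vee\neg[v,\omega_2]\vee\neg[v,\omega_3].$$
It also has the clause $[v,q]\to[w,q']$ whenever some transition from $q$ to $q'$ is labelled by a step that leads from $v$ to $w$.

**Lemma 15.** *Given $H$ and a set of unit clauses, satisfiability of $\Psi(H)$ together with these clauses is decidable in polynomial time with an oracle for $\mathrm{SAT}_S$.*

*Proof.* Consider the digraph of implications on the variables $[v,q]$ with $q\in Q$. Define the *sources* of such a variable as follows:

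- the constant true, if the variable is reachable from a positive unit clause;
- the literal $[u,\mathrm{val}]$, if it is reachable from $[u,\iota_4]$;
- the literal $\neg[u,\mathrm{val}]$, if it is reachable from $[u,\iota_5]$.

Once the $\mathrm{val}$-variables are fixed, the formula is Horn. A variable is then forced to be true exactly if one of its sources is true.

Form a formula $\Phi$ in the $\mathrm{val}$-variables. Keep the unit clauses on these variables. For every negative clause on the other variables, and every choice of one source for each of its variables, add a clause saying that the chosen sources are not all true. Then $\Phi$ has polynomial size, has at most three literals per clause, and is satisfiable exactly if the input is.

If $[u,\mathrm{val}]$ and $[u',\mathrm{val}]$ share a clause and $u\ne u'$, then routes lead from $u$ and $u'$ to a common element. Consider a connected component of $\Phi$ with at least two variables. By Lemma 14, its elements lie on rows with a common list. Take the largest of the numbers $n$ that the lemma provides for them. Then the component has at most $n$ variables, $n\in S$, and $n<|H|$. We can find a number with these three properties in polynomial time and call the oracle. Components with at most one variable are trivial. ∎

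**Lemma 16.** *Given an instance $(1^n,\varphi)$ with $n\in S$ and no empty clause, one can compute in polynomial time a pointer structure $H$ such that $\Psi(H)$ is satisfiable if and only if $\varphi$ is. All fields of $H$ map into $H$, and $\mathrm{next},p_1,\dots,p_5$ are injective.*

*Proof.* Repeat literals so that each of the $m$ clauses has exactly three. Let $C^0,\dots,C^t$ be the accepting run on $1^n$, on a polynomial number $\ell\ge n$ of cells. Let $b=4$ stand for true and $b=5$ for false. We first build a graph whose nodes carry words and whose edges have colours in $[5]$.

Each variable $x_i$ has a node $r_i$ with word $C^0$. For each $b\in\{4,5\}$, attach to $r_i$ a path whose colours alternate between $4$ and $5$, starting with $b$. Its new nodes carry $C^1,\dots,C^t$, followed by $3m$ more copies of $C^t$. Call these nodes the *chain* $(i,b)$.

Each clause has a node with word $\#^\ell$. If its $k$-th literal is falsified by giving $x_i$ the value $b$, join this node by colour $k$ to a node with word $C^t$ in the chain $(i,b)$. Use a different chain node for each occurrence.

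Each colour $j$ forms a matching. Let $\pi_j$ be the corresponding involution, which fixes unmatched nodes. The elements of $H$ are the pairs $(r,s)$, where $r$ is a node and $s\in\mathbb Z_{\ell+1}$. The type of $(r,s)$ is the $s$-th letter of the word of $r$, with $\vdash$ at position $0$. Put
$$\mathrm{next}(r,s)=(r,s+1),\qquad p_j(r,s)=(\pi_jr,s),\qquad d_j(r,s)=(\pi_jr,s+1).$$
Let $\mathrm{name}(r,s)$ be $(r_s,s)$ for $s\in[n]$, and $(r_1,1)$ otherwise. Let $\mathrm{anchor}(r,s)$ be $(r_i,i)$ if $r=r_i$, and $(r,0)$ for all other nodes. Equations (1)–(4) hold.

A route can start only at an element $(r_i,i)$. A $(b,k)$-route from there enters the chain $(i,b)$. It stays in that chain until its last pass, because $C^0$ is not a successor. Its possible ends are therefore exactly the heads of the clause rows joined to that chain by colour $k$. Hence an assignment to the $\mathrm{val}$-variables extends to a solution of $\Psi(H)$ exactly if its values at the elements $(r_i,i)$ satisfy $\varphi$. ∎

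### 6.2 The query

We use unary and binary symbols. At the end, replace each unary atom $U(x)$ by $U'(x,x)$, where $U'$ is a new binary symbol. Facts $U'(x,y)$ with $x\ne y$ are then irrelevant, so the problem is unchanged.

Let $V$ be the set of subsets of $Q\cup\{\mathrm{val}\}$ that, read as truth assignments, satisfy the local clauses. Its members are called *values*. Put $N=|V|\ge2$ and $M=210$. The fourteen *ports* are the fields and an additional port $0$.

There is a binary symbol $P_{f,a,i}$ for every port $f$, value $a$ and $i\in[M]$. Its facts are said to have value $a$. The *bundle* $B_f(v,w)$ is the set of all facts $P_{f,a,i}(v,w)$ in the database; we call it a bundle *of* $v$. For a bundle $B$, let $B_a$ be its set of facts of value $a$. We use the following terms.

- The *excess* of $B$ is $\operatorname{exc}B=\max(0,|B|-(N-1)M)$.
- The *level* $\operatorname{lev}B$ is the second smallest of the $N$ numbers $|B_a|$, counted with repetitions.
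- $B$ *supports* $a$ if $B_b\neq\emptyset$ for all $b\ne a$.
- $B$ is *$a$-full* if $|B_b|=M$ for all $b\ne a$. It is *complete* if $|B|=NM$.
- $B$ *announces* $a$ if it is $a$-full or has positive excess.

Supporting, announcing, and lower bounds on the excess or the level are preserved when facts are added. So they are expressible by positive quantifier-free formulas.

There are also binary symbols $T_\sigma$ for the types $\sigma$, unary symbols $G,K,L_{f,j}$, and binary symbols $E_f,W_j$. Facts of $G$, $K$, $L_{f,j}$, $E_f$ and $W_j$ are called *guards*. Number the 21 equations by $2,\dots,22$. The query $\mu_S$ is the disjunction of the existential closures of the following formulas, expanded into a union of conjunctive queries.

**(Q1)** For all ports $f,g$ and values $a\ne b$:
$$K(v)\ \wedge\ B_f(v,w)\text{ supports }a\ \wedge\ B_g(v,x)\text{ supports }b.$$

**(Q2)** For every field $f$ and $j\in[M]$, and for $f=0$ and $23\le j\le M$:
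$$L_{f,j}(v)\ \wedge\ \operatorname{exc}B_f(v,w)\ge j.$$

**(Q3)** For each equation $f(g(v))=h(v)$, with number $j$:
$$
\begin{aligned}
&L_{0,j}(v)\ \wedge\ \operatorname{exc}B_0(v,c)\ge j\ \wedge\ \operatorname{lev}B_g(v,w)\ge3j\ \wedge\ \operatorname{lev}B_h(v,x)\ge3j+1\\
&\qquad\wedge\ \operatorname{lev}B_f(w,x)\ge3j+2\ \wedge\ W_j(w,x).
\end{aligned}
$$

**(Q4)** $G(c)\ \wedge\ \operatorname{exc}B_0(v,c)\ge1$.

**(Q5)** $G(c)\wedge T_\sigma(v,c)\wedge T_{\sigma'}(v,c)$, for all types $\sigma\ne\sigma'$.

**(Q6)** For every transition from $q$ to $q'$, and all values $a,b$ with $q\in a$ and $q'\notin b$:
$$G(c)\ \wedge\ B_0(v,c)\text{ announces }a\ \wedge\ B_0(w,c)\text{ announces }b\ \wedge\ \theta.$$
If the transition is labelled $f$ or $f?$, then $\theta$ is $\operatorname{lev}B_f(v,w)\ge2\wedge E_f(v,w)$. If it is labelled $\sigma?$, then $\theta$ is $T_\sigma(v,c)$. For both kinds of test, the variable $w$ is identified with $v$.

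A *match* of one of these formulas is a satisfying assignment. We speak of matches *at* $v$ or *at* $c$ according to the images of these variables.

The intention is that an element with one complete bundle on each port chooses a value by deleting its $14M$ facts of that value. It could delete its $14M$ guards $K,L_{f,j}$ instead. A second complete bundle on a port makes the choice more expensive than this alternative. A missing triangle in (Q3) makes the alternative cheaper. Finally, the single fact $G(c)$ switches off all constraints at $c$.

### 6.3 Normal contingency sets

Fix an arbitrary database $\mathfrak A$. A *condition* is a statement about one bundle that occurs in (Q2)–(Q6). We assign to each condition a guard, called its *keeper*.

| Condition on $B_f(v,w)$ | Keeper |
|---|---|
| excess at least $j$, where $(f,j)\ne(0,1)$ | $L_{f,j}(v)$ |
| positive excess, or announcing a value, where $f=0$ | $G(w)$ |
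| level at least $2$ | $E_f(v,w)$ |
| level at least $3j$, or at least $3j+1$ | $L_{0,j}(v)$ |
| level at least $3j+2$ | $W_j(v,w)$ |

Every match that uses a condition also uses its keeper. Level conditions occur only for fields, and their thresholds lie between $2$ and $68$.

For a subset $Y$ of a bundle $B$, a condition is *lost* if it holds for $B$ but not for $B\setminus Y$. Let $\kappa(B,Y)$ be the set of keepers of the lost conditions.

**Lemma 17.** *We have $|\kappa(B,Y)|\le|Y|$. If equality holds and $\emptyset\ne B_a\subseteq Y$, then $B$ is $a$-full and $Y=B_a$.*

*Proof.* Write $\kappa=\kappa(B,Y)$. We distinguish four cases.

*The excess of $B$ is positive and no level condition is lost.* An announcement can be lost only together with positive excess, which has the same keeper. So $|\kappa|=\min(|Y|,\operatorname{exc}B)$. Under the additional hypotheses,
$$|Y|\le\operatorname{exc}B\le|B_a|\le|Y|.$$
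Thus $Y=B_a$ and $\operatorname{exc}B=|B_a|$. The latter says that $B$ is $a$-full.

*The excess of $B$ is positive and a level condition is lost.* Two values have fewer than $68$ facts in $B\setminus Y$. Hence
$$|Y|\ge\operatorname{exc}B+M-136>\operatorname{exc}B+68\ge|\kappa|.$$

*The excess of $B$ is zero and its port is $0$.* There is only one possible keeper, so the inequality holds. Under the additional hypotheses, $Y=B_a$ is a single fact. Then $B$ announces no value other than $a$, and removing $B_a$ does not affect whether it announces $a$. So $\kappa$ is empty, a contradiction.

*The excess of $B$ is zero and its port is a field.* Put $\lambda=\operatorname{lev}(B\setminus Y)$. Each threshold has one keeper, so $|\kappa|\le\operatorname{lev}B-\lambda\le|Y|$. Under the additional hypotheses, $\operatorname{lev}B=\lambda+|Y|$. Also $\lambda\ge1$, because $1$ is not a threshold. Since $B\setminus Y$ has no fact of value $a$, some $b\ne a$ has exactly $\lambda$ facts in it. Now $|B_a|\le|Y|$ and $|B_b|\le\lambda+|Y|-|B_a|$. Both numbers are smaller than $\operatorname{lev}B$, a contradiction. ∎

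To *activate* an element $v$ with the value $a$ means to delete $B_a$ from every $a$-full bundle $B$ of $v$. Call $a$ *admissible* for $v$ if the following hold in $\mathfrak A$.

- **(A1)** Some $a$-full bundle of $v$ has a fact of value $a$.
- **(A2)** Every bundle of $v$ is $a$-full or supports no value other than $a$.
- **(A3)** On each port, $v$ has at most one complete bundle.
- **(A4)** If $v$ has a complete bundle on port $0$, then each formula (Q3) has a match at $v$.

An activation with an admissible value has three effects that we shall use.

1. Afterwards, no bundle of $v$ supports another value or has positive excess. So (Q1)–(Q4) have no match at $v$.
2. No level changes, because an $a$-full bundle always has level $M$.
3. Bundles that had no excess are unchanged. The other bundles of $v$ now announce exactly $a$.

Suppose that two values $a\ne b$ are admissible for $v$. Let $B$ be a bundle of $v$ of positive level, so that it supports some value. If $B$ were not $a$-full, it would support only $a$, by (A2). Then $B_a$ would be empty, and $B$ would violate (A2) for $b$. So $B$ is $a$-full. By symmetry it is $b$-full, and hence complete. We obtain:

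> $(*)$ If $v$ has two admissible values, then each bundle of $v$ is complete or has level $0$, and all values are admissible for $v$.

A bundle of level $0$ satisfies no condition. By $(*)$, the number of facts deleted by an activation of $v$ does not depend on the admissible value. Denote it by $\operatorname{wt}(v)$, and put $\operatorname{wt}(v)=\infty$ if no value is admissible.

Call $v$ *free* if it has two admissible values and a complete bundle $B_0(v,c)$. By (A3), the element $c$ is unique; it is the *root* of $v$. A free element announces values on port $0$ only to its root.

A set of facts is *normal* if it consists of guards and of the facts deleted by activating some elements, each with one admissible value, and if it contains no $E_f(v,w)$ with $v$ or $w$ free.

**Lemma 18.** *Some minimum contingency set is normal.*

*Proof.* Choose a minimum contingency set $Z$ with as few non-guards as possible. It has no fact $T_\sigma(v,c)$, since such a fact could be replaced by $G(c)$. In all replacements, guards that are absent from $\mathfrak A$ are simply omitted.

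To *restore* a bundle $B$ means to replace $Z\cap B$ by $\kappa(B,Z\cap B)$. By Lemma 17, this does not increase $|Z|$. It keeps (Q2)–(Q6) false, because a new match would use a lost condition, whose keeper is now deleted.

Suppose that $B$ meets $Z$ but $Z$ contains no non-empty $B_a$. Then restoring $B$ does not change which values it supports, so (Q1) stays false as well. This contradicts the choice of $Z$. Hence every bundle that meets $Z$ has a non-empty $B_a\subseteq Z$.

Let $v$ have such a bundle. Restore all bundles of $v$ and add $K(v)$. The result is a contingency set with fewer non-guards. So it is larger than $Z$, even after dropping guards that occur in no match in $\mathfrak A$. By Lemma 17, this is possible only if:

- $K(v)\in\mathfrak A\setminus Z$;
- $|\kappa(B,Z\cap B)|=|Z\cap B|$ for every bundle $B$ of $v$;
- these sets of keepers are pairwise disjoint, and each of their members occurs in a match in $\mathfrak A$.

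By Lemma 17 again, each bundle $B$ of $v$ that meets $Z$ is $a$-full with $Z\cap B=B_a$, for some $a$. Its remainder supports $a$. Since (Q1) is false and $K(v)$ remains, the value $a$ is the same for all these bundles, and no other bundle of $v$ supports a different value. So $Z$ activates $v$ with $a$, and (A1) and (A2) hold.

A complete bundle of $v$ on port $f$ contributes the keepers $L_{f,j}(v)$ for $2\le j\le M$. Disjointness gives (A3). For $2\le j\le22$, the guard $L_{0,j}(v)$ occurs only in matches at $v$ of the formula (Q3) with number $j$. This gives (A4).

Finally, suppose that $E_f(v,w)\in Z$, where $v$ or $w$ is free with root $c$. Every match using this guard also uses $G(c)$, so we replace it by $G(c)$. ∎

### 6.4 Reduction to minimum cut

Let $G(c)\in\mathfrak A$, and let $U(c)$ be the set of all $v$ with $\operatorname{exc}B_0(v,c)>0$. A match of (Q6) is *residual* if it uses a guard $E_f(v,w)$ with neither $v$ nor $w$ free. Call $c$ *good* if all elements of $U(c)$ can be activated with admissible values so that every remaining match of (Q5) or (Q6) at $c$ is residual.

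By $(*)$, a non-free element of $U(c)$ has at most one admissible value. For good $c$, the remaining residual matches therefore do not depend on the choice of values. Let $\mathcal R(c)$ be the set of their guards $E_f(v,w)$. It is computable in polynomial time.

**Lemma 19.** *Whether $c$ is good is decidable in polynomial time with an oracle for $\mathrm{SAT}_S$.*

*Proof.* Reject if (Q5) has a match at $c$, or if some element of $U(c)$ has no admissible value. Otherwise activate the non-free elements of $U(c)$.

Let $H$ be the set of free elements with root $c$, with types given by the facts $T_\sigma(v,c)$. Let $v\in H$. Every field occurs as $g$ or $h$ in an equation, so by (A4) the element $v$ has a bundle of positive level on each field $f$. By $(*)$ and (A3), this bundle $B_f(v,w)$ is complete and unique. Put $f(v)=w$.

Consider an equation $f(g(v))=h(v)$ and a match of its formula (Q3) at $v$. This match has $w=g(v)$ and $x=h(v)$, and $B_f(w,x)$ has positive level. If $w\in H$, it follows that $f(w)=x$. Thus $H$ is a pointer structure.

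We must also account for absent guards $E_f$. If $E_f(v,f(v))\notin\mathfrak A$, the steps $f$ and $f?$ at $v$ produce no match of (Q6). Let $\Psi'$ be $\Psi(H)$ with the implications arising from these steps omitted. Lemma 15 holds for $\Psi'$ with the same proof, since every path of implications in $\Psi'$ is also one in $\Psi(H)$.

All values are admissible for all elements of $H$. Choosing values is thus the same as choosing a truth assignment that satisfies the local clauses. Each non-free element now announces a fixed value to $c$, or none. The potential non-residual matches of (Q6) are of three kinds.

- Both $v$ and $w$ are free. Avoiding these matches means satisfying the implications of $\Psi'$.
- Exactly one of them is free. Avoiding these matches means satisfying unit clauses $\neg[v,q]$ or $[w,q']$.
- Neither is free. These matches do not depend on the choice, and we reject if there is one.

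Lemma 15 finishes the proof. ∎

We now define a network with node weights. Its inner nodes are the guards of $\mathfrak A$, with weight $1$, and the elements $v$, with weight $\operatorname{wt}(v)$. It is the union of the source–sink paths with the following sequences of inner nodes:

1. $G(c)$, if $c$ is not good;
2. $G(c),\,v$, if $c$ is good and $v\in U(c)$;
3. $G(c),\,e$, if $c$ is good and $e\in\mathcal R(c)$;
4. $K(v),\,v$ and $L_{f,j}(v),\,v$, for the matches of (Q1) and (Q2) in $\mathfrak A$, respectively;
5. $W_j(w,x),\,L_{0,j}(v),\,v$, for the matches of (Q3) in $\mathfrak A$.

The first node of each sequence is entered only from the source, and each later node has a single outgoing arc. So the network has no other source–sink paths.

**Lemma 20.** *The minimum weight of a node cut in this network equals $\operatorname{res}_{\mu_S}(\mathfrak A)$.*

*Proof.* Let $Z$ be a normal minimum contingency set. Its guards and its activated elements have total weight $|Z|$. We show that they form a cut.

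If $v$ is not activated, its bundles are unchanged, and so are the levels of all bundles. Hence every match of (Q1)–(Q3) at $v$ in $\mathfrak A$ has a guard in $Z$. This covers the paths of kinds 4 and 5.

Now let $G(c)\in\mathfrak A\setminus Z$. By (Q4), all elements of $U(c)$ are activated. Other activations do not change the bundles $B_0(v,c)$. Each match of (Q5) or (Q6) at $c$ that survives the activations must use a guard $E_f(v,w)\in Z$. By normality it is residual. So $c$ is good and $\mathcal R(c)\subseteq Z$. This covers the other paths.

Conversely, take a cut of finite weight. Delete its guards and activate its elements with admissible values. For every good $c$, use on $U(c)$ the values that witness goodness. These prescriptions are compatible: a free element lies in only one set $U(c)$, and a non-free element of $U(c)$ has only one admissible value.

A match of (Q1)–(Q3) is destroyed because its path of kind 4 or 5 is cut. If $G(c)$ remains, then $c$ is good, $U(c)$ is activated, and $\mathcal R(c)$ is deleted. So (Q4)–(Q6) have no match at $c$. We have obtained a contingency set whose size is the weight of the cut. ∎

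## 7 Proofs of Theorems 6 and 7

*Proof of Theorem 6.* For item 1, discard all queries with loops, since they are false in loopless databases. If none remains, the resilience is $0$. Otherwise take $\mu_1,\dots,\mu_s$ from Lemma 3. By Lemma 9 and Corollary 13, each $\operatorname{RES}(\mu_i)$ is in P or NP-complete on loopless databases. If all are in P, then so is $\operatorname{RES}(\mu)$, by Lemma 3(1). Otherwise it is NP-complete, by Lemma 3(2).

For item 2, tractability is Lemma 8. Over $\{R\}$, a query with a loop is equivalent to $\mu_\ell$ and implies every query. So unless $\mu$ is equivalent to $\mu_\ell$, we may discard these queries and apply Lemma 3. If some $\mu_i$ is strongly hard, then so is $\mu$.

Suppose that no $\mu_i$ is strongly hard. By Lemma 9, all their Gaifman graphs are trees, so all their queries map to $\mu_c$. If a query of $\mu_i$ contains a 2-cycle, it is equivalent to $\mu_c$, and it is the only query of the reduced union $\mu_i$. Otherwise $\mu_i$ is a union of oriented trees. By Lemma 10, it then holds in a single edge and is equivalent to $\mu_e$. Since $\mu_c$ implies $\mu_e$, the conjunction $\mu$ is equivalent to one of these two queries. ∎

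*Proof of Theorem 7.* The construction of $\mu_S$ from $\mathcal M$ is effective. Item 2 follows from Lemmas 19 and 20, because minimum node cuts are computable in polynomial time.

For item 1, map instances with $n\notin S$ or with an empty clause to a fixed no-instance. For any other instance $(1^n,\varphi)$, take $H$ from Lemma 16. Let $c$ be a new element. The database $\mathfrak A$ consists of $G(c)$ and, for each $v\in H$:

- the complete bundles $B_0(v,c)$ and $B_f(v,f(v))$, for all fields $f$;
- the fact $T_\sigma(v,c)$, where $\sigma$ is the type of $v$;
- the guards $K(v)$ and $L_{f,j}(v)$, for all ports $f$ and $j\in[M]$ with $(f,j)\ne(0,1)$;
- the guards $E_f(v,f(v))$, for all fields $f$;
- the guard $W_j(g(v),h(v))$, for each equation $f(g(v))=h(v)$ with number $j$.

Every $v\in H$ is free, has root $c$, and has weight $14M$. There are no residual matches and no required guard $E_f$ is absent. By the proof of Lemma 19, $c$ is good exactly if $\Psi(H)$ is satisfiable.

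Through each $v$ there are $14M$ paths of kinds 4 and 5, one for each of its unary guards. They share no inner node other than $v$. Paths belonging to different elements have no common inner node, because the field $g$ in each equation is injective. Hence every cut has weight at least $14M|H|$ outside the node $G(c)$.

If $c$ is good, then $H$ is a cut of this weight. Otherwise every cut also contains $G(c)$. By Lemmas 16 and 20, $\varphi$ is satisfiable if and only if $\operatorname{res}_{\mu_S}(\mathfrak A)\le14M|H|$. ∎

Theorem 1 is contained in Theorem 6. Theorem 2 follows by applying Theorem 7 to the set $S$ from Lemma 5.
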